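# Deterministic quasi-pseudo-polynomial algorithms for exact, min-max and min-max regret problems on linear matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the exact, min-max and min-max regret versions of the minimum base problem in a matroid given by a matrix over a finite field or over the rationals. For $k$ scenarios with integer coefficients between $0$ and $\Delta$, we solve these versions deterministically in time $2^{O(k^3\log^3(2k\Delta))}$ times a polynomial in the input size. Within the same time, the algorithm for the exact version minimizes an additional cost written in binary. The main step is to show that such a matroid has only quasi-polynomially many locally optimal bases, and that they can be listed. As an application, we obtain a deterministic $(1+\varepsilon)$-approximation for the constrained minimum spanning tree problem that respects the budget exactly and is quasi-polynomial in $1/\varepsilon$.

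## 1 Introduction

When the objective coefficients of a combinatorial problem are uncertain, a common model lists $k$ possible coefficient vectors, called scenarios. The min-max criterion evaluates a solution by its worst value over the scenarios. The min-max regret criterion evaluates it by its largest distance to the optimum of a scenario. Under either criterion, problems as simple as minimum spanning tree become NP-hard with two scenarios [14].

The next question is how the running time must depend on the largest coefficient $\Delta$. Aissi, Bazgan and Vanderpooten [1] showed that, for constant $k$, both versions are pseudo-polynomial whenever the *exact* version is, that is, whenever a solution of prescribed value can be found in pseudo-polynomial time.

For matroids given by an independence oracle, the exact version is not pseudo-polynomial [6]. For matroids given by a matrix, it is solved by extracting a coefficient from a determinant. This method has two limitations.

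First, it is deterministic for graphs [3] and rational matrices [4], but randomized over finite fields [5]. The best deterministic bound we know that holds over every field is $(k\Delta)^{O(\Delta)^k}$ times a polynomial. It is due to Eisenbrand, Rohwedder and Węgrzycki [8], applies to all matroids, and is exponential in $\Delta$ and doubly exponential in $k$.

Second, as pointed out in [8], the method cannot optimize a cost written in binary over the solutions of prescribed value. For the constrained minimum spanning tree problem, it therefore gives a fully polynomial scheme that may exceed the budget [13]. The schemes of [17, 12, 7] respect the budget but are exponential in $1/\varepsilon$.

We give an algorithm of a different kind, which removes both limitations at a quasi-polynomial price. For a matroid on $m$ elements given by a matrix, in an instance of size $|I|$, we prove the following.

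- Call a base stable if every exchange of at most $h$ elements that preserves its value in all scenarios increases a given cost. For some $h=O(k\log(2k\Delta))$, there are at most $m^{3h\log m}$ stable bases, and they can be listed deterministically (Theorem 1).
- A cheapest base with prescribed values in the $k$ scenarios can be found deterministically in time $2^{O(k^3\log^3(2k\Delta))}|I|^{O(1)}$, with the cost written in binary. The min-max and min-max regret versions can be solved in the same time (Theorem 3).
- The constrained minimum base problem, and in particular constrained minimum spanning tree, has a deterministic approximation scheme with running time $2^{O(\log^3(2/\varepsilon))}|I|^{O(1)}$ (Theorem 4). The dependence on $\varepsilon$ in the scheme of Hassin and Levin [12] is $(1/\varepsilon)^{O(1/\varepsilon)}$.

We do not reach a polynomial dependence on $\Delta$ or on $1/\varepsilon$. If there is no binary cost, and either randomness is allowed or the matrix is rational, the determinant method remains faster.

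Theorem 1 combines two known tools through matroid duality. They are representative families [16, 9] and an elementary form of the hypergraph container argument [2, 18].

Section 2 gives definitions and standard facts. Section 3 presents the listing algorithm. Section 4 speeds it up using bounds derived from the linear relaxation. Section 5 treats the constrained version.

## 2 Preliminaries

Let $\mathcal M$ be a matroid of rank $r$ on $E=\{1,\dots,m\}$. We write $\mathcal M|S$, $\mathcal M/S$ and $\mathcal M^*$ for a restriction, a contraction and the dual. We write $f(S)=\sum_{e\in S}f(e)$, and $\chi^S$ for the incidence vector of $S$. Logarithms are in base 2.

The matroid is *linear* if there is an $r\times m$ matrix $A$ over a field such that $B$ is a base exactly when the columns $A_B$ form a nonsingular matrix. Spanning trees are the standard example. In algorithmic statements, $A$ is part of the input and its field is $\mathbb Q$ or an explicitly given finite field. Minors and duals are represented by pivoting. The resulting entries are, up to sign, ratios of subdeterminants of $A$, so their size remains polynomial.

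Each element has a *weight* $w(e)\in\{0,\dots,\Delta\}^k$, where $\Delta\ge1$. The coordinate $w_s(e)$ is its coefficient in scenario $s$. Let $val^*_s=\min_B w_s(B)$. The problems MIN-MAX BASE and MIN-MAX REGRET BASE are

$$\min_B\ \max_s\ w_s(B)\qquad\text{and}\qquad \min_B\ \max_s\ \bigl(w_s(B)-val_s^*\bigr).$$

In MIN-COST EXACT BASE, we are also given a vector $b$ and a *cost* $c:E\to\mathbb Z$ written in binary. We must find a cheapest base of weight $b$, or report that none exists.

A cost is *generic* if distinct subsets have distinct costs. Replacing $c(e)$ by $2^mc(e)+2^{e-1}$ makes it generic and preserves all strict comparisons.

We use two standard facts [19].

**(F1)** Given a total order on $E$, the greedy base $g(\mathcal M)$ consists of the elements not spanned by their predecessors. The minimum-cost bases are exactly the greedy bases of the orders that sort the cost. Hence an element belongs to every minimum-cost base if and only if it is not spanned by the other elements of no larger cost. With the induced orders,

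$$g(\mathcal M/S)\subseteq g(\mathcal M),\qquad g(\mathcal M|S)\supseteq g(\mathcal M)\cap S .$$

**(F2)** Let $P$ be the convex hull of the vectors $\chi^B$ over all bases $B$. Given a partition $(E_v)$ of $E$ and integers $n_v$, every point of $\{x\in P: x(E_v)=n_v\text{ for all }v\}$ is a convex combination of bases satisfying these equations. A cheapest common base of two matroids can be found in polynomial time. A linear program over $P$ with additional explicit constraints can be solved in polynomial time.

## 3 General deterministic algorithms

A base $B$ is *$h$-stable* if $c(B')>c(B)$ for every base $B'\ne B$ with $w(B')=w(B)$ and $|B\setminus B'|\le h$. In the next theorem, the weights may belong to any abelian group.

**Theorem 1.** *Let $\mathcal M$ be a linear matroid, over any field, on $m\ge2$ elements. Let $h\ge 1$, and suppose that the $h$-element subsets of $E$ have fewer than $(3/2)^h$ distinct weights. Then there are at most $m^{3h\log m}$ bases that are $h$-stable. Given the matrix, a list of bases containing all of them can be computed deterministically with $m^{O(h\log m)}$ operations on field elements, weights and costs.*

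We use two lemmas. The first is the construction of minimum-weight representative families from [9], applied to each weight separately.

**Lemma 1.** *Suppose that $h\le r$ and that the $h$-subsets of $E$ have $\rho$ distinct weights. With $m^{O(h)}$ operations, one can compute a family $H$ of at most $\rho\binom rh$ sets of size $h$ that contains every $h$-subset of every $h$-stable base.*

*Proof.* For an $h$-subset $S$, let $p(S)$ be the vector of the $\binom rh$ minors of order $h$ of $A_S$. Scan the $h$-subsets by nondecreasing cost. Put $S$ in $H$ if $p(S)$ is not a linear combination of the vectors $p(S')$ of earlier sets $S'$ of the same weight. The vectors retained for one weight are linearly independent, so $|H|\le\rho\binom rh$.

Let $S\notin H$ be an $h$-subset of a base $B$, and let $R=B\setminus S$. By Laplace expansion, $\det[A_S\,|\,A_R]$ is the value at $p(S)$ of a linear form that depends only on $R$. This value is nonzero. Hence $\det[A_{S'}\,|\,A_R]\ne0$ for some earlier set $S'$ of the same weight.

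It follows that $S'$ is disjoint from $R$ and that $S'\cup R$ is a base different from $B$. This base has weight $w(B)$ and cost at most $c(B)$. Thus $B$ is not $h$-stable. ∎

For a family $H$ of $h$-subsets and a set $S$ with $|S|\le h$, define

$$d(S)=(h-|S|)!\ \bigl|\{T\in H: S\subseteq T\}\bigr| .$$

Fix $t>0$. Call $S$ *light* if $d(S)<t^{\,h-|S|}$. For $|S|<h$, let

$$K(S)=\{e\notin S:\ S\cup\{e\}\text{ is not light}\}.$$

**Lemma 2.** *Every light set $S$ with $|S|<h$ satisfies $|K(S)|<t$. Suppose moreover that $h!\,|H|<t^h$. If $|B|\ge h$ and all $h$-subsets of $B$ belong to $H$, then $S\subseteq B\subseteq S\cup K(S)$ for some light set $S$ with $|S|<h$.*

*Proof.* Double counting gives $d(S)=\sum_{e\notin S}d(S\cup\{e\})$ when $|S|<h$. If $S$ is light, then

$$|K(S)|\,t^{\,h-|S|-1}\le d(S)<t^{\,h-|S|},$$

which proves the first assertion.

Under the additional hypothesis, the empty set is light. Let $S$ be a maximal light subset of $B$. An $h$-subset of $B$ has $d=1$ and is not light, so $|S|<h$. By maximality, every element of $B\setminus S$ belongs to $K(S)$. ∎

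*Proof of Theorem 1.* We use Algorithm 1, in which $m$ and $r$ refer to the current matroid.

**Algorithm 1** LIST$(\mathcal M,c)$

1. If $\min(r,m-r)<h$, return all bases.
2. If $r>m/2$, return the complements of the sets in LIST$(\mathcal M^*,-c)$.
3. Compute the family $H$ of Lemma 1, and set $t=3m/4$.
4. For each light set $S$ with $|S|<h$ such that $S$ is independent and $S\cup K(S)$ is spanning:
   - let $\mathcal M_S=\bigl(\mathcal M|(S\cup K(S))\bigr)/S$;
   - output $S\cup B'$ for each $B'$ in LIST$(\mathcal M_S,c)$.

Every output is a base, and the hypothesis on weights passes to subsets of $E$. We show by induction on $m$ that every $h$-stable base $B$ is output.

This is clear in Step 1. Complementation preserves the size of an exchange and the equality of weights. Since $-c(E\setminus B)=c(B)-c(E)$, the set $E\setminus B$ is $h$-stable for $(\mathcal M^*,-c)$. Step 2 therefore reduces to the case $h\le r\le m/2$.

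In that case,

$$h!\,|H|\le\rho\, r^h<(3/2)^h(m/2)^h=t^h .$$

By Lemmas 1 and 2, there is a light set $S$ with $|S|<h$ and $S\subseteq B\subseteq S\cup K(S)$. It passes the tests of Step 4. Every base of $\mathcal M_S$ extends by $S$ to a base of $\mathcal M$, so $B\setminus S$ is $h$-stable in $\mathcal M_S$. This minor has $|K(S)|<3m/4$ elements, and the induction applies.

Now let $m$ be the initial number of elements. Step 1 returns at most $m^h$ bases, and Step 4 makes at most $m^h$ calls. Step 4 is reached only with at least two elements, so it occurs at most $1+\log_{4/3}(m/2)\le3\log m-1$ times along a branch. The list therefore has at most $m^{3h\log m}$ members. Each call needs $m^{O(h)}$ operations besides handling its output, which gives the time bound. ∎

For weights in $\{0,\dots,\Delta\}^k$, the $h$-subsets have at most $(h\Delta+1)^k$ weights. From now on, $h$ is the least positive integer with $(h\Delta+1)^k<(3/2)^h$. Thus

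$$h=O(k\log(2k\Delta)).$$

**Corollary 1.** *On linear matroids given by a matrix,* MIN-COST EXACT BASE, MIN-MAX BASE *and* MIN-MAX REGRET BASE *are solvable deterministically in time $m^{O(h\log m)}|I|^{O(1)}$.*

*Proof.* Make $c$ generic, starting from $c=0$ if no cost is given. For each attainable weight vector, the cheapest base of that weight is $h$-stable, so Algorithm 1 lists it. Each of the three problems is solved by scanning the list. ∎

The same argument finds a cheapest base of prescribed weight in a finite abelian group $\Gamma$, with $h=O(\log(2|\Gamma|))$.

The bound on stable bases also yields costs that isolate a base of each weight and do not depend on the matroid. We use the usual device of reducing powers of two modulo primes, as in [11].

**Corollary 2.** *From $m\ge2$, $k$ and $\Delta$ alone, one can construct $m^{O(h\log m)}$ cost functions, with nonnegative integer values at most $m^{O(h\log m)}$, that have the following property. For every linear matroid on $E$ and every $w:E\to\{0,\dots,\Delta\}^k$, one of them has a unique cheapest base of each attainable weight.*

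*Proof.* For a prime $p$, let $u_p(e)=2^{e-1}\bmod p$. If $S\ne S'$ and $u_p(S)=u_p(S')$, then $p$ divides a fixed nonzero integer of absolute value less than $2^m$. Hence any $N$ pairs of distinct sets are separated simultaneously by one of the first $mN+1$ primes.

Choose $p$ to separate all pairs of sets of size at most $h$. Every base that minimizes $u_p$ among the bases of its weight is then $h$-stable. By Theorem 1, there are at most $m^{3h\log m}$ such bases. Choose $p'$ to separate all pairs of them. The cost $mp'u_p+u_{p'}$ has the required property. It suffices to list this cost for all $p,p'$ in the ranges just described. ∎

## 4 Improved algorithms using bounds on the optimal base

To remove $m$ from the exponential factor, we enclose the optimal base between two sets that differ in few elements. This step does not require linearity.

**Theorem 2.** *Consider an instance of* MIN-COST EXACT BASE *with a generic cost, on a matroid given by an independence oracle. In polynomial time, one can either conclude that no base has weight $b$, or compute sets $L\subseteq U$ with*

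$$|U\setminus L|\le(2k\Delta)^{O(k)}$$

*such that the cheapest base $B^*$ of weight $b$, if it exists, satisfies $L\subseteq B^*\subseteq U$.*

Partition $E$ into the $q=(\Delta+1)^k$ classes $E_v=\{e:w(e)=v\}$. The *profile* of a base $B$ is the vector $(|B\cap E_v|)_v$, which determines its weight. Let $\bar x$ be an optimal solution of

$$\min\Bigl\{c\cdot x:\ x\in P,\ \sum_e x_ew(e)=b\Bigr\}.\tag{1}$$

Set

$$\delta=k!\,\Delta^k,\qquad T=(k+1)\delta,\qquad \Omega=q(k\Delta\delta+1),\qquad D=(\Omega+1)q^2T .$$

All these numbers are $(2k\Delta)^{O(k)}$.

The next lemma follows the method of exchanges between weight classes from [8]. We choose the exchanges greedily so that they also control the cost. For proximity results with costs and group labels, see [15].

**Lemma 3.** *For every class $E_v$, we have $\bigl|\,|B^*\cap E_v|-\bar x(E_v)\bigr|\le D$.*

*Proof.* By linear programming duality, there is a vector $\lambda$ such that $\bar x$ minimizes the cost $c'(e)=c(e)-\lambda\cdot w(e)$ over $P$.

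For $u\ne v$, a *move from $u$ to $v$* is a base $(B^*\setminus X)\cup Y$ such that

$$X\subseteq B^*\cap E_u,\quad Y\subseteq E_v\setminus B^*,\quad |X|=|Y|\ge T,\quad c'(Y)\le c'(X).$$

Its direction is $v-u$ and its size is $|X|$. Let $Z$ be the set of directions of moves.

*Step 1: no nontrivial nonnegative combination of $Z$ is zero.* Otherwise, take such a combination with minimal support. It involves at most $k+1$ directions $z_j$. By Cramer's rule, it can be written $\sum_j\mu_jz_j=0$ with integers $1\le\mu_j\le\delta$. Let $B_j$ be a move of direction $z_j$ and size $t_j$, and set

$$x=\chi^{B^*}+\sum_j\frac{\mu_j}{t_j}\bigl(\chi^{B_j}-\chi^{B^*}\bigr).$$

Since $\sum_j\mu_j/t_j\le1$, we have $x\in P$. The class sums of $x$ are integers and its weight is $b$. Moreover $c'\cdot x\le c'(B^*)$, and hence $c\cdot x\le c(B^*)$.

By (F2), $x$ is a convex combination of bases of weight $b$. Since $B^*$ is the unique cheapest one, $x=\chi^{B^*}$. But $x$ has a positive coordinate outside $B^*$, a contradiction.

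*Step 2: a linear function decreases along every move.* By Step 1 and Gordan's theorem, the system $y\cdot z\le-1$ $(z\in Z)$ is feasible. By Cramer's rule it has an integer solution with $\|y\|_\infty\le\delta$. Define

$$\omega(v)=q\,(y\cdot v)+\sum_{s=1}^k v_s(\Delta+1)^{s-1}.$$

On $\{0,\dots,\Delta\}^k$, the last sum takes distinct values between $0$ and $q-1$. Hence $\omega$ is injective there, and its extreme values satisfy $\omega_{\max}-\omega_{\min}\le\Omega$. Also, $\omega(v)<\omega(u)$ whenever there is a move from $u$ to $v$.

For an integer $\theta$, let $F_\theta$ be the union of the classes $E_v$ with $\omega(v)\ge\theta$.

*Step 3: every base $B_0$ minimizing $c'$ satisfies $|B_0\cap F_\theta|-|B^*\cap F_\theta|<q^2T$.* Suppose not. Fix an order that sorts $c'$ and has $g(\mathcal M)=B_0$. We apply (F1) three times.

The set $X=B^*\setminus F_\theta$ is a base of $\mathcal M_1=\mathcal M/(B^*\cap F_\theta)$. The base $g(\mathcal M_1)$ is contained in $B_0$, and $|B_0\setminus F_\theta|\le|X|-q^2T$. Hence $g(\mathcal M_1)$ has at least $q^2T$ elements in $F_\theta$, and none of these is in $B^*$. Choose among them a set $Y_1$ of at least $qT$ elements from one class $E_v$.

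The greedy base of $\mathcal M_2=\mathcal M_1|(X\cup Y_1)$ contains $Y_1$. It therefore equals $(X\setminus X_1)\cup Y_1$, where $X_1\subseteq X$ and $|X_1|=|Y_1|$. Choose a set $X_2\subseteq X_1$ of at least $T$ elements from one class $E_u$.

The matroid $\mathcal M_2/(X\setminus X_2)$ has ground set $X_2\cup Y_1$ and has $X_2$ as a base. Its greedy base $Y_2$ is contained in $g(\mathcal M_2)$, hence in $Y_1$, and $c'(Y_2)\le c'(X_2)$. Thus $(B^*\setminus X_2)\cup Y_2$ is a move from $u$ to $v$. Since $\omega(u)<\theta\le\omega(v)$, this contradicts Step 2.

*Step 4: conclusion.* Put $\gamma(\theta)=\bar x(F_\theta)-|B^*\cap F_\theta|$. The point $\bar x$ is a convex combination of bases minimizing $c'$, so Step 3 gives $\gamma(\theta)<q^2T$.

The function $\omega$ is linear, and $\bar x$ and $\chi^{B^*}$ have the same weight and the same coordinate sum. Therefore

$$\sum_{\theta=\omega_{\min}+1}^{\omega_{\max}}\gamma(\theta)=\sum_e\bigl(\omega(w(e))-\omega_{\min}\bigr)\bigl(\bar x_e-\chi^{B^*}_e\bigr)=0 .$$

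Outside this range of $\theta$, we have $\gamma(\theta)=0$. It follows that $\gamma(\theta)\ge-\Omega q^2T$ for every $\theta$. Finally,

$$\bar x(E_v)-|B^*\cap E_v|=\gamma(\omega(v))-\gamma(\omega(v)+1),$$

which has absolute value at most $D$. ∎

We next pass from bounds on the profile to bounds on the base. Call a base *efficient* if it is the cheapest base with its profile. The following argument is an instance of the lattice property of equilibrium prices for gross substitutes [10].

**Lemma 4.** *Let $\mathcal B$ be the family of efficient bases whose profile is at least a given vector $\ell$. Fix a class $E_u$, and let $B^u\in\mathcal B$ have the largest number of elements in $E_u$. Then $B\cap E_u\subseteq B^u$ for every $B\in\mathcal B$.*

*Proof.* For a price vector $\pi$ indexed by the classes, let $c^\pi(e)=c(e)+\pi_{w(e)}$.

Every efficient base $B$ is the unique minimizer of $c^\pi$ for some $\pi$. Indeed, suppose that the strict inequalities $c^\pi(B')>c^\pi(B)$, for $B'\ne B$, have no solution. By the theorem of the alternative, some convex combination $x$ of the other bases has the class sums of $B$ and cost at most $c(B)$. By (F2) and genericity, $x=\chi^B$. This is impossible because $\chi^B$ is a vertex of $P$.

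Choose such a vector $\pi^B$ for each $B\in\mathcal B$. Adding a constant to its coordinates, we may assume $\pi^B_u=0$. Let $\pi$ be the coordinatewise maximum of these vectors, and let $\widehat B$ minimize $c^\pi$. The base $\widehat B$ is efficient.

Suppose that $\pi^B_v=\pi_v$. Passing from $\pi^B$ to $\pi$ leaves the costs in $E_v$ unchanged and lowers no other cost. By (F1), $B\cap E_v\subseteq\widehat B$.

For each $v$, this applies to some $B\in\mathcal B$, so $\widehat B\in\mathcal B$. For $v=u$, it applies to every $B\in\mathcal B$. In particular $B^u\cap E_u\subseteq\widehat B\cap E_u$, and equality holds by the choice of $B^u$. The lemma follows. ∎

*Proof of Theorem 2.* Suppose that $B^*$ exists. Solve (1), and for each nonempty class set

$$\ell_v=\max\bigl(0,\lceil\bar x(E_v)\rceil-D\bigr).$$

The base $B^*$ is efficient, and by Lemma 3 its profile is at least $\ell$.

The $r$-subsets with profile at least $\ell$ are the bases of a generalized partition matroid. Its independent sets $J$ are those with $\sum_v\max(|J\cap E_v|,\ell_v)\le r$. By weighted matroid intersection, we find a common base of this matroid and $\mathcal M$ that first maximizes the number of elements in $E_u$ and then minimizes $c$. This base is efficient, so it can serve as $B^u$.

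By Lemma 4, the set $U=\bigcup_u(B^u\cap E_u)$ contains $B^*$. Moreover

$$|B^u\cap E_u|\le r-\sum_{v\ne u}\ell_v\le\bar x(E_u)+qD,$$

so $|U|\le r+q^2D$.

Apply the same construction to $\mathcal M^*$, with cost $-c$ and point $\mathbf 1-\bar x$. There $E\setminus B^*$ is efficient, and its profile is within $D$ of the class sums of $\mathbf 1-\bar x$. We obtain a set $U'\supseteq E\setminus B^*$ with $|U'|\le m-r+q^2D$. Then $L=E\setminus U'$ satisfies $L\subseteq B^*\subseteq U$ and $|U\setminus L|\le2q^2D$.

If one of the optimization problems is infeasible, or if the computed sets fail $L\subseteq U$ or the size bound, then $B^*$ does not exist. ∎

**Theorem 3.** *On linear matroids given by a matrix, with weights in $\{0,\dots,\Delta\}^k$,* MIN-COST EXACT BASE, MIN-MAX BASE *and* MIN-MAX REGRET BASE *are solvable deterministically in time*

$$2^{O(k^3\log^3(2k\Delta))}\,|I|^{O(1)} .$$

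*Proof.* The exact version is solved by Algorithm 2.

**Algorithm 2** Improved algorithm for the exact version

1. Make $c$ generic and apply Theorem 2.
2. Report infeasibility if Theorem 2 does, if $L$ is dependent, or if $U$ is not spanning.
3. Run LIST$((\mathcal M|U)/L,\ c)$.
4. Among the listed sets $B'$ of weight $b-w(L)$, choose the cheapest and output $L\cup B'$. If there is none, report infeasibility.

If $B^*$ exists, then $B^*\setminus L$ is the unique cheapest base of its weight in the minor, so it is listed. The minor has $m'\le(2k\Delta)^{O(k)}$ elements, and $h\log^2m'=O(k^3\log^3(2k\Delta))$. Theorem 1 gives the running time.

For the other two problems, let $o_s=0$ in the min-max case and $o_s=val^*_s$ in the regret case. We seek the least $\tau\in\{0,\dots,m\Delta\}$ for which some base satisfies $w_s(B)\le o_s+\tau$ for all $s$.

For each scenario $s$, add $2m\Delta$ direct summands of rank one to $\mathcal M$. Each consists of two parallel elements, whose weights are $0$ and the $s$-th unit vector. The enlarged matroid is linear over the same field. It has a base of weight $(o_s+\tau)_s$ exactly when the inequalities can be satisfied, and the part of that base in $E$ satisfies them. Run Algorithm 2 for each $\tau$. The additional factor is polynomial in $k$, $m$ and $\Delta$, and is absorbed by the stated bound. ∎

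## 5 An approximation scheme for the constrained version

In the constrained minimum base problem, each element has a nonnegative integer objective coefficient $a(e)$ and a nonnegative integer cost $c(e)$, both written in binary. Given a budget $C$, we minimize $a(B)$ over the bases with $c(B)\le C$.

**Theorem 4.** *For a feasible instance on a linear matroid given by a matrix, and for $0<\varepsilon\le1$, a base $B$ with $c(B)\le C$ and $a(B)\le(1+\varepsilon)\,opt$ can be found deterministically in time $2^{O(\log^3(2/\varepsilon))}|I|^{O(1)}$. In particular, this holds for the constrained minimum spanning tree problem.*

*Proof.* We treat large and small coefficients separately and apply a Lagrangian argument to the small ones, as in [17, 12].

The case $opt=0$ is handled by the greedy algorithm on the elements with $a(e)=0$. Otherwise, by trying powers of two, we may assume that we know a number $V$ with $opt\le V<2\,opt$. Delete the elements with $a(e)>V$. Let $N=\lceil8/\varepsilon\rceil$. Call $e$ *large* if $a(e)>V/N$, and *small* otherwise. Fix an optimal base $O$ and let $J$ be its set of large elements, so that $|J|\le N$.

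Sort the small elements by $(1-t)a+tc$ as $t$ runs through $(0,1)$, resolving simultaneous crossings one transposition at a time. This gives orders $\prec_0,\dots,\prec_p$, with $p\le m^2$. The first sorts $a$ and the last sorts $c$. Two consecutive orders differ by an adjacent transposition, and both sort $(1-t)a+tc$ for a common $t\in(0,1)$.

Let $G_i$ be the greedy base of the small elements under $\prec_i$. Let $O_i$ be the base of $\mathcal M$ obtained by extending $J$ greedily with small elements in that order. The small elements of $O_i$ belong to $G_i$. The bases $O_{i-1}$ and $O_i$ differ by at most one exchange, since only the two transposed elements can change status.

We have $a(O_0)\le opt$ and $c(O_p)\le c(O)$. Let $i$ be the first index with $c(O_i)\le c(O)$. If $i>0$, then $c(O_{i-1})>c(O)$. Also, for some $t\in(0,1)$, the base $O_{i-1}$ minimizes $(1-t)a+tc$ among the bases whose large part is $J$. Hence $a(O_{i-1})<opt$. In every case,

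$$c(O_i)\le C,\qquad a(O_i)\le opt+V/N .$$

Set $w(e)=\lfloor N^2a(e)/V\rfloor\in\{0,\dots,N^2\}$. Restrict $\mathcal M$ to $G_i$ and the large elements. Apply Theorem 3 with $k=1$ and target $b=w(O_i)\le2N^2$. We obtain a base $B$ with $w(B)=w(O_i)$ and $c(B)\le c(O_i)\le C$.

Every large element has weight at least $N$, so $B$ has at most $2N$ large elements. Furthermore,

$$|G_i\setminus O_i|=|G_i|-(r-|J|)\le N .$$

Thus $|B\setminus O_i|\le3N$. The two bases have equal rounded weights, and rounding loses less than $V/N^2$ on each element. Therefore

$$a(B)\le a(O_i)+3N\cdot\frac V{N^2}\le opt+\frac{4V}N\le(1+\varepsilon)\,opt .$$

The algorithm tries every $V$, every $i$ and every $b\le2N^2$. It returns the best result that is a base of $\mathcal M$ within the budget. Each call to Theorem 3 has $k=1$ and $\Delta=N^2$, which gives the running time. ∎
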